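# Existence of everywhere consistent priors with application to sequence prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner expresses its uncertainty through the posterior, which should concentrate at the truth as data accumulate. Doob's theorem guarantees this outside a set of prior probability zero. That set can be very large, and the standard ways of removing it require tests and prior mass conditions. We ask whether it can be removed whenever the learning problem is solvable at all.

We prove that it can for every family of processes over a finite alphabet, and for every countable union of models with totally bounded marginals. A quantity has a consistent estimator if and only if a single prior has a posterior that is consistent at every parameter. We assume no independence, stationarity, continuity or convergence rate. The almost sure version holds for i.i.d. data and fails in general. We then treat next-symbol prediction without time averaging, where we answer a question of Ryabko. Bayesian mixtures can fail to match a given predictor both in expectation and almost surely, but an almost surely consistent predictor always yields a mixture that is consistent in probability.

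## 1 Introduction

Posterior distributions are widely used to report what a learner still does not know. Such a report is trustworthy only if it eventually singles out the truth. This property is called **posterior consistency**.

Doob [5] showed that if a quantity can be estimated consistently, then every prior has a consistent posterior at almost every parameter. Here "almost every" refers to the prior itself, so the theorem gives no guarantee for the parameter that actually generated the data. Freedman [6] and Diaconis and Freedman [4] showed that failures occur for natural-looking priors and can cover most of the parameter space in the topological sense. They occur over finite alphabets as well. For example, the order of a Markov chain can be estimated consistently, yet a standard Bayesian order estimator fails on fair coin flips [3].

Guarantees at a specified parameter usually follow Schwartz [19]. They combine exponentially powerful tests with enough prior mass near the truth [1, 7]. These conditions ask for much more than a consistent estimator, whose error may vanish arbitrarily slowly and non-uniformly. This leaves a basic question: *is there a learning problem that some method solves at every parameter, but that no prior does?*

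Ryabko [17] studied the corresponding question for sequence prediction. He showed that if any predictor succeeds on a family of processes, then a Bayesian mixture over that family succeeds. His criteria were total variation over the whole future and expected time-averaged Kullback–Leibler (KL) divergence. He asked whether the same holds for other criteria, in particular without time averaging.

In this paper, we settle the estimation question and the non-averaged prediction question over finite alphabets. We make the following contributions.

- We show that a consistent estimator exists if and only if an everywhere consistent prior exists (Theorem 2). Any prior can be made everywhere consistent by adding an arbitrarily small amount of mass. The result also covers many models with continuous observations.
- We show that an almost surely consistent next-symbol predictor yields a Bayesian predictor that is consistent in probability. A predictor that is consistent only in probability does not suffice (Theorem 3).
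- We obtain almost sure posterior consistency for i.i.d. data. For dependent data, we construct a model in which almost sure estimation and prediction are easy, but no prior achieves either (Theorem 4).

## 2 Background of posterior consistency and sequence prediction

We first fix the setting. Appendix A collects the notation.

### 2.1 Bayesian inference for dependent data

We observe $X_1,X_2,\dots$ with values in $\mathcal X$, and write $X^n=(X_1,\dots,X_n)$ and $\mathcal F_n=\sigma(X^n)$. A model is any family $\{P_\theta:\theta\in\Theta\}$ of laws of the whole sequence. A prior $\pi$ defines the joint distribution
$$\mathbb P_\pi(d\vartheta,d\omega)=\pi(d\vartheta)P_\vartheta(d\omega),$$
whose data marginal is $M_\pi$. We use $\vartheta$ for the random parameter and $\theta$ for the truth. For an event $B$, which may involve both $\vartheta$ and the data, let
$$\Pi_n(B):=\mathbb P_\pi(B\mid\mathcal F_n).$$
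All maps are assumed jointly measurable in the parameter and the data. For countably supported priors, measurability in the parameter is unnecessary.

We call $\pi$ **regular** if $P_\theta\ll M_\pi$ on $\mathcal F_n$ for all $\theta$ and $n$. This means that the posterior is determined almost surely under every $P_\theta$. Over a finite alphabet, a prior that is not regular leaves Bayes' formula undefined with positive probability under some $\theta$. We therefore require regularity of any consistent prior.

Let $\|P-Q\|_n:=\sup_{A\in\mathcal F_n}|P(A)-Q(A)|$. Our positive results use one assumption.

**Assumption 1.** $\Theta$ is an increasing union of sets $\Theta^{(1)}\subset\Theta^{(2)}\subset\cdots$ such that $\{P_\theta:\theta\in\Theta^{(k)}\}$ is totally bounded in $\|\cdot\|_n$ for all $k$ and $n$.

Every model over a finite alphabet satisfies this assumption with $\Theta^{(k)}=\Theta$. It also holds for i.i.d. models whose densities lie in a countable union of $L^1$-compact sets, such as the set of all Hölder continuous densities on $[0,1]^d$.

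### 2.2 Consistency of estimators and posteriors

Let $g:\Theta\to G$ be the quantity of interest, where $(G,d)$ is a separable metric space. An estimator $T_n=T_n(X^n)$ is **consistent** if $d(T_n,g(\theta))\to0$ in $P_\theta$-probability for every $\theta$. A regular prior is **everywhere consistent** if
$$\Pi_n\big(d(g(\vartheta),g(\theta))>\varepsilon\big)\to0\quad\text{in }P_\theta\text{-probability, for all }\theta\in\Theta,\ \varepsilon>0.$$
We add the word **strongly** when the convergence is almost sure.

### 2.3 Consistency of predictors

For finite $\mathcal X$, a predictor $\rho$ outputs a distribution $\rho(\cdot\mid X^n)$ for the next symbol. Its error is
$$\ell_n(\rho,\theta):=\mathrm{TV}\big(\rho(\cdot\mid X^n),P_\theta(\cdot\mid X^n)\big),$$
which we set to zero on strings that are impossible under $P_\theta$. The predictor is consistent if $\ell_n(\rho,\theta)\to0$ in $P_\theta$-probability, or equivalently in expectation, for every $\theta$. Strong consistency is also known as weak merging [10]. The Bayesian predictor is $M_\pi(\cdot\mid X^n)$.

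## 3 Analysis of consistency based on a fixed point of priors

We study three questions. **(Q1)** Does a consistent estimator imply an everywhere consistent prior? **(Q2)** Does a consistent predictor imply a consistent Bayesian predictor? **(Q3)** Can almost sure convergence be preserved? Complete proofs are given in Appendix C.

### 3.1 Transfer from the joint distribution to every parameter

All our positive results follow from one theorem. It says that if a quantity vanishes under each parameter, then a suitable posterior believes that it vanishes, whichever parameter generated the data.

**Theorem 1.** *Suppose Assumption 1 holds. For each $\theta$, let $Z_n(\theta)\ge0$ be random variables, possibly depending on the whole sequence, with $Z_n(\theta)\to0$ in $P_\theta$-probability. Fix a prior $\pi_0$ and $\delta\in(0,1)$.*

*(a) There are a regular prior $\pi\ge(1-\delta)\pi_0$ and integers $N_1<N_2<\cdots$ such that, for all $\theta\in\Theta$ and $\varepsilon>0$,*
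$$\mathbb E_\theta\Big[\max_{n\le N_{j+1}}\Pi_n\big(Z_{N_j}(\vartheta)>\varepsilon\big)\Big]\to0\qquad(j\to\infty).\tag{1}$$
*The prior $\pi$ is countably supported if $\pi_0$ is.*

*(b) Suppose in addition that there is a sequence $r_n\to0$ such that, for each $\theta$ and $\varepsilon>0$, we have $P_\theta(Z_n(\theta)>\varepsilon)\le r_n$ for all sufficiently large $n$. Then we can also arrange that $r_{N_j}\le2^{-j}$ and that the terms in Eq. (1) are summable.*

*Proof outline.* We add to $\pi_0$ one finitely supported component for each time block $j$ and accuracy level $l$. Suppose the event $\{Z_{N_j}(\vartheta)>1/l\}$ has joint probability much smaller than the weight of component $(j,l)$. Doob's maximal inequality then controls the posterior on average over that component. A fixed point argument turns this average into a bound at every support point.

The difficulty is that the added components themselves contribute to the event, and there is no convergence rate with which to control them. Three choices resolve this.

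1. The weights *increase* with the level, so each level outweighs the less accurate ones.
2. A level-$l$ component uses only parameters that have already been accurate for $l^2$ blocks. This delay limits the harm that its large weight causes in earlier blocks.
3. Each $N_j$ is chosen after the supports of blocks up to $j-2$, so their errors have become negligible.

### 3.2 Relation between consistent estimators and consistent priors

The next theorem answers (Q1).

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

1. *$g$ has a consistent estimator.*
2. *Some prior is everywhere consistent for $g$.*
3. *For every prior $\pi_0$ and $\delta\in(0,1)$, some prior $\pi\ge(1-\delta)\pi_0$ is everywhere consistent for $g$.*

Thus the exceptional set in Doob's theorem can be made empty by an arbitrarily small change of the prior in total variation. The resulting prior does not depend on the sample size.

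**Remark 1.** The map $g$ may be discontinuous. For example, it may be the index of the smallest submodel containing $\theta$. Theorem 2 then says that whenever any method selects the right submodel consistently, so do the posterior model probabilities of some prior.

**Corollary 1.** *Let $\Theta$ be any family of stationary ergodic processes over a finite alphabet. There is a countably supported prior on $\Theta$ that is everywhere consistent for the entropy rate and all finite-dimensional distributions simultaneously.*

*Proof.* Let $g(\theta)$ list the entropy rate and the probabilities of all finite words, with a metric for the product topology. Empirical word frequencies and the Lempel–Ziv code length per symbol converge almost surely to these values [20]. Apply Theorem 2 with $\pi_0$ a point mass, in which case the prior from Theorem 1 is countably supported. ∎

### 3.3 Analysis of prediction without time averaging

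The target of prediction changes at every step, and this leads to a different answer to (Q2).

**Theorem 3.** *Let $\mathcal X$ be finite.*

*(a) If a model has a strongly consistent predictor, then the Bayesian predictor of some countably supported regular prior is consistent.*

*(b) There is a binary model on which the uniform predictor $\rho$ satisfies*
$$\sup_\theta\mathbb E_\theta\,\mathrm{KL}\big(P_\theta(\cdot\mid X^n)\,\|\,\rho(\cdot\mid X^n)\big)\to0,$$
*but for every regular prior $\pi$ some $\theta$ has $\limsup_n\mathbb E_\theta\,\ell_n(M_\pi,\theta)\ge1/40$.*

By Pinsker's inequality, part (b) also rules out a vanishing expected KL divergence for the Bayesian predictor. Hence the time averaging in Ryabko's theorem cannot be removed, either for KL divergence or for absolute distance.

### 3.4 Analysis of almost sure convergence

The answer to (Q3) depends on whether the observations are independent.

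**Theorem 4.** *(a) Suppose Assumption 1 holds, the data are i.i.d. under every $P_\theta$, and $g$ has a consistent estimator. Then for every $\pi_0$ and $\delta\in(0,1)$, some prior $\pi\ge(1-\delta)\pi_0$ is everywhere strongly consistent.*

*(b) There is a model over four letters, with a label $g:\Theta\to\{0,1\}$, that has a strongly consistent estimator and a strongly consistent predictor, and has the following property. For every regular prior $\pi$ there is a $\theta$ such that, with $P_\theta$-probability at least $1/6$, infinitely many $n$ satisfy both*
$$\Pi_n\big(g(\vartheta)\ne g(\theta)\big)\ge\tfrac12\qquad\text{and}\qquad\ell_n(M_\pi,\theta)\ge\tfrac14.$$

The following table summarizes the results for finite alphabets.

| Some method converges | Does some prior converge? | Estimation | Prediction |
|---|---|---|---|
| in probability | in probability | always | not always |
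| almost surely | in probability | always | always |
| almost surely | almost surely | not always | not always |

## 4 Relation to existing work

Doob [5] and Breiman, Le Cam and Schwartz [2] related estimability to consistency outside a prior null set. Le Cam and Schwartz [12] characterized the existence of consistent estimators for i.i.d. data. Sufficient conditions for posterior consistency at a given parameter appear in [1, 7, 19]. Kleijn [11] weakened them to Bayesian tests together with remote contiguity, which must still be verified for the prior at the truth. Hoffmann, Rousseau and Schmidt-Hieber [8] constructed priors with prescribed contraction rates under regularity conditions on the experiment. To our knowledge, no earlier result derives an everywhere consistent prior from pointwise estimability alone for general stochastic processes. For deterministic data streams, Juhl [9] studied the reliability of Bayesian learners. The implication from consistent posteriors to consistent estimators is standard [7].

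The closest results on prediction are those of Ryabko [17, 18]. They do not imply posterior consistency, since a mixture can predict well while its posterior on a quantity such as the Markov order is wrong [3].

Using a fixed point to turn an average bound into a pointwise bound goes back to Levin's neutral measure [13]. Müller and Norets [14] used this idea to obtain priors whose credible sets have frequentist coverage at a fixed sample size. Our Lemma 1 is Nash's argument [15] for countably many players. The new part of Theorem 1 is the arrangement of blocks, levels and delays, which lets one prior serve all sample sizes without any rate. The proof of Theorem 4(a) also uses the median selection of Nemirovsky and Yudin [16].

## 5 Conclusion

We showed that, over a finite alphabet and in many continuous models, one Bayesian posterior can consistently learn any quantity that an estimator can. We also determined which versions of this statement survive for almost sure convergence and for next-symbol prediction. Two limitations remain. Our priors come from a fixed point theorem, and we give no algorithm for computing them. We also do not know whether Assumption 1 can be weakened to domination, which would include the model of all densities.

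## A Notation

| Symbol | Meaning |
|---|---|
| $\theta$, $\vartheta$ | the true parameter and the parameter drawn from the prior |
| $P_\theta$, $\mathbb E_\theta$ | the law of the data under $\theta$ and its expectation |
| $\mathbb P_\pi$, $\mathbb E_\pi$, $M_\pi$ | the joint distribution, its expectation and its data marginal |
| $\Pi_n$ | conditional probability given $X^n$ under $\mathbb P_\pi$ |
| $\Delta(S)$ | the set of probability vectors on a finite set $S$ |

## B Further preliminaries

Tychonoff's theorem [21] states that a continuous map from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point. We use it in the following form.

**Lemma 1.** *Let $(S_i)_{i\in I}$ be countably many nonempty finite sets, and give $\mathcal K=\prod_i\Delta(S_i)$ the product topology. For $i\in I$ and $\theta\in S_i$, let $H_i(\cdot,\theta):\mathcal K\to\mathbb R$ be continuous. Then some $\mu\in\mathcal K$ satisfies*
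$$\max_{\theta\in S_i}H_i(\mu,\theta)=\sum_{\theta\in S_i}\mu_i(\theta)H_i(\mu,\theta)\qquad\text{for every }i.$$

*Proof.* Write $\bar H_i(\mu)$ for the right-hand side. Put $\phi_i(\theta)=(H_i(\mu,\theta)-\bar H_i(\mu))_+$ and $\Phi_i=\sum_\theta\phi_i(\theta)$. The map $\mu\mapsto\big((\mu_i+\phi_i)/(1+\Phi_i)\big)_i$ is continuous from $\mathcal K$ to itself, so it has a fixed point. At that point, $\phi_i=\Phi_i\mu_i$.

Some $\theta$ with $\mu_i(\theta)>0$ has $H_i(\mu,\theta)\le\bar H_i(\mu)$, and hence $\phi_i(\theta)=0$. Therefore $\Phi_i=0$, which is the claim. ∎

## C Proofs of theorems in Section 3

### C.1 Proof of Theorem 1(a)

**Step 1: A dominating measure.** By Assumption 1, there is a sequence $\theta_1,\theta_2,\dots$ whose laws are dense in the model for every $\|\cdot\|_n$. Put $\lambda=\sum_i2^{-i}P_{\theta_i}$. By density, $P_\theta\ll\lambda$ on every $\mathcal F_n$ for every $\theta$. Let $\kappa=\delta/2$ and
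$$\pi_{\rm base}=\pi_0+\kappa\sum_i2^{-i}\delta_{\theta_i}.$$
We work with unnormalized priors, since normalization does not change the posterior.

**Step 2: The components.** For integers $l\ge1$ and $j>l^2$, define
$$w_{j,l}=\kappa\,2^{-j}\,l!,$$
$$\Theta_{j,l}=\Big\{\theta\in\Theta^{(j)}:\ P_\theta\big(Z_n(\theta)>1/l\big)\le2^{-l^2}\ \text{ for all }n\ge N_{j-l^2}\Big\}.$$
Let $S_{j,l}\subset\Theta_{j,l}$ be a finite $2^{-j}$-net of $\Theta_{j,l}$ for $\|\cdot\|_{N_{j+1}}$. We discard the pair $(j,l)$ if $\Theta_{j,l}$ is empty. Since $l!\le2^{l^2-l}$, we have
$$\sum_{l\ge1}l!\,2^{-l^2}\le1,\qquad\sum_{j,l}w_{j,l}\le\kappa.\tag{2}$$

The times are chosen recursively. Once $N_1,\dots,N_{j-1}$ are known, we can fix the finitely many nets $S_{i,k}$ with $i\le j-2$. Choose $N_j>N_{j-1}$ so large that
$$\int P_\theta\big(Z_{N_j}(\theta)>1/j\big)\,\pi_{\rm base}(d\theta)\le\kappa2^{-j},\tag{3}$$
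$$P_\theta\big(Z_{N_j}(\theta)>1/j\big)\le2^{-j}\quad\text{for all }\theta\in S_{i,k}\text{ with }i\le j-2.\tag{4}$$
Eq. (3) can be met by dominated convergence, and Eq. (4) involves only finitely many parameters.

For $\mu=(\mu_{j,l})\in\prod_{j,l}\Delta(S_{j,l})$, let
$$\pi^\mu=\pi_{\rm base}+\sum_{j,l}w_{j,l}\,\mu_{j,l}.$$
Write $\mathbb P^\mu$, $M^\mu$ and $\Pi_n^\mu$ for its joint measure, marginal and posterior. Since $M^\mu\ge\kappa\lambda$, this prior is regular.

**Step 3: A bound under the joint measure.** Let $B_{j,l}=\{Z_{N_j}(\vartheta)>1/l\}$. We claim that, for every $\mu$,
$$\mathbb P^\mu(B_{j,l})\le\alpha_{j,l}\,w_{j,l},\qquad\alpha_{j,l}:=15/l.\tag{5}$$
We split $\pi^\mu$ into five groups and bound each contribution in units of $\kappa2^{-j}$. Note that $l<j$ and $\sum_{i\ge j-1}2^{-i}=4\cdot2^{-j}$.

- The base measure contributes at most $1$, by Eq. (3).
- Components $(i,k)$ with $i\le j-2$ contribute at most $1$, by Eqs. (2) and (4).
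- Components with $i\ge j-1$ and $k<l$ have total weight at most $4\sum_{k<l}k!\le8(l-1)!$.
- If $k\ge l$ and $j-1\le i\le j+k^2$, then $N_j\ge N_{i-k^2}$. Every $\theta\in S_{i,k}$ therefore has $P_\theta(Z_{N_j}(\theta)>1/l)\le2^{-k^2}$. These components contribute at most $4\sum_kk!\,2^{-k^2}\le4$.
- Components with $k\ge l$ and $i>j+k^2$ have total weight at most $\sum_kk!\,2^{-k^2}\le1$.

The sum is at most $7+8(l-1)!\le15(l-1)!$, which proves Eq. (5).

**Step 4: A bound on average over one component.** Define
$$Y^\mu_{j,l}=\max_{n\le N_{j+1}}\Pi^\mu_n(B_{j,l}),\qquad H_{j,l}(\mu,\theta)=\mathbb E_\theta Y^\mu_{j,l}.$$
The sequence $\Pi_n^\mu(B_{j,l})$ is a nonnegative martingale under the normalization of $M^\mu$. Doob's maximal inequality gives
$$M^\mu(Y^\mu_{j,l}>y)\le\mathbb P^\mu(B_{j,l})/y\qquad(y>0).$$
Since $M^\mu\ge w_{j,l}\sum_\theta\mu_{j,l}(\theta)P_\theta$, Eq. (5) implies
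$$\sum_\theta\mu_{j,l}(\theta)\,P_\theta(Y^\mu_{j,l}>y)\le\alpha_{j,l}/y.$$
Use $Y^\mu_{j,l}\le y+\mathbf 1\{Y^\mu_{j,l}>y\}$ with $y=\sqrt{\alpha_{j,l}}$ to obtain
$$\sum_\theta\mu_{j,l}(\theta)H_{j,l}(\mu,\theta)\le2\sqrt{\alpha_{j,l}}\qquad\text{for every }\mu.\tag{6}$$

**Step 5: The fixed point.** Let $m_n^\mu$ and $b_n^\mu$ be the $\lambda$-densities on $\mathcal F_n$ of $M^\mu$ and of $A\mapsto\mathbb P^\mu(B_{j,l}\cap A)$. Then $\Pi_n^\mu(B_{j,l})=b_n^\mu/m_n^\mu$, with $0\le b_n^\mu\le m_n^\mu$ and $m_n^\mu\ge\kappa$.

The weights are summable, so $\mu\mapsto\pi^\mu$ is continuous from the product topology to total variation. Hence $b_n^\mu$, $m_n^\mu$ and their ratio are continuous in $L^1(\lambda)$, and so is $Y^\mu_{j,l}$. This variable is bounded by $1$, and $P_\theta\ll\lambda$ on $\mathcal F_{N_{j+1}}$. It follows that $H_{j,l}(\cdot,\theta)$ is continuous.

Lemma 1 and Eq. (6) now give a single $\mu$ with $H_{j,l}(\mu,\theta)\le2\sqrt{\alpha_{j,l}}$ for all $(j,l)$ and all $\theta\in S_{j,l}$. The variable $Y^\mu_{j,l}$ is $\mathcal F_{N_{j+1}}$-measurable and lies in $[0,1]$. The net property therefore yields
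$$\mathbb E_\theta Y^\mu_{j,l}\le2\sqrt{\alpha_{j,l}}+2^{-j}\qquad\text{for all }\theta\in\Theta_{j,l}.\tag{7}$$

**Step 6: Passing to the limit.** Let $\pi$ be the normalization of $\pi^\mu$. The mass of $\pi^\mu$ is at most $1+2\kappa$, so $\pi\ge(1-\delta)\pi_0$.

Fix $\theta$, $\varepsilon>0$ and an integer $l\ge1/\varepsilon$. Since $Z_n(\theta)\to0$ in probability, $\theta\in\Theta_{j,l}$ for all large $j$. Also $\{Z_{N_j}(\vartheta)>\varepsilon\}\subset B_{j,l}$. By Eq. (7), the limit superior of the left-hand side of Eq. (1) is at most $2\sqrt{15/l}$. Letting $l\to\infty$ completes the proof. ∎

### C.2 Proof of Theorem 1(b)

Only the components change. Use the pairs with $j\ge2$, $l\ge1$ and $j^{3l}\le2^{j/4}$. These pairs satisfy $j\ge12$ and $3l\le j/4$. Put
$$w_{j,l}=\kappa2^{-j}j^{3l},\qquad\Theta_{j,l}=\big\{\theta\in\Theta^{(j)}:P_\theta(Z_n(\theta)>1/l)\le r_n\text{ for all }n\ge N_{\lceil j/2\rceil}\big\}.$$
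We have $\sum_lw_{j,l}\le2\kappa2^{-3j/4}$, so the total weight is at most $\kappa$. Choose the nets and times as before, with the additional requirement $r_{N_j}\le2^{-j}$.

In units of $\kappa2^{-j}$, the contributions to $\mathbb P^\mu(B_{j,l})$ are now as follows.

- The base measure and the components with $i\le j-2$ contribute at most $2$.
- For $i\ge j$, we have $(i/j)^{3(l-1)}\le e^{(i-j)/4}$. Components with $i\ge j-1$ and $k<l$ therefore have total weight at most
$$2j^{3(l-1)}\Big(2+\sum_{m\ge0}(e^{1/4}/2)^m\Big)\le10j^{3(l-1)}.$$
- If $k\ge l$ and $j-1\le i\le2j$, then every $\theta\in S_{i,k}$ has $P_\theta(Z_{N_j}(\theta)>1/l)\le r_{N_j}\le2^{-j}$. These components contribute at most $1$.
- Components with $i>2j$ have total weight at most $2^{j+1}\sum_{i>2j}2^{-3i/4}\le1$.

Thus Eq. (5) holds with $\alpha_{j,l}=14/j^3$, and Steps 4 and 5 give Eq. (7) unchanged. For fixed $\theta$ and $l$, the pair $(j,l)$ is used and $\theta\in\Theta_{j,l}$ for all large $j$. The right-hand side of Eq. (7) is now summable in $j$. ∎

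### C.3 Proof of Theorem 2

Statement 3 implies statement 2. To derive statement 3 from statement 1, apply Theorem 1(a) with $Z_n(\theta)=d(T_n,g(\theta))$. For $N_j\le n\le N_{j+1}$, the estimate $T_{N_j}$ is $\mathcal F_n$-measurable. The triangle inequality gives
$$\Pi_n\big(d(g(\vartheta),g(\theta))>2\varepsilon\big)\le\mathbf 1\{Z_{N_j}(\theta)>\varepsilon\}+\Pi_n\big(Z_{N_j}(\vartheta)>\varepsilon\big).\tag{8}$$
This holds $M_\pi$-almost surely, and hence $P_\theta$-almost surely by regularity. The first term vanishes in $P_\theta$-probability by consistency of $T_n$, and the second by Eq. (1).

Finally, assume statement 2. Let $d_1=\min(d,1)$ and $L_n(y)=\mathbb E_\pi[d_1(g(\vartheta),y)\mid\mathcal F_n]$. Take a dense sequence $(y_i)$ in $G$. Let $T_n$ be the first $y_i$ with $L_n(y_i)\le\inf_kL_n(y_k)+1/n$. By density and the triangle inequality, $P_\theta$-almost surely,
$$d_1(T_n,g(\theta))\le L_n(T_n)+L_n(g(\theta))\le2L_n(g(\theta))+1/n.$$
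The right-hand side tends to zero in $P_\theta$-probability. ∎

### C.4 Proof of Theorem 3

**Part (a).** Let $\rho$ be strongly consistent. Apply Theorem 1(a) with $\pi_0$ a point mass and $Z_n(\theta)=\sup_{k\ge n}\ell_k(\rho,\theta)$. The Bayesian prediction is the posterior average of $P_\vartheta(\cdot\mid X^n)$. For $N_j\le n\le N_{j+1}$, convexity of total variation gives
$$\ell_n(M_\pi,\theta)\le\ell_n(\rho,\theta)+\mathbb E_\pi[\ell_n(\rho,\vartheta)\mid\mathcal F_n]\le\ell_n(\rho,\theta)+\varepsilon+\Pi_n\big(Z_{N_j}(\vartheta)>\varepsilon\big).$$
Take expectations under $P_\theta$, use Eq. (1), and let $\varepsilon\to0$.

**Part (b).** The parameter is $\theta=(s_2,s_3,\dots)$ with $s_j\in\{1,\dots,2^j\}$. The data consist of independent stages $j=2,3,\dots$. In stage $j$, put $K=2^j$ and draw two independent indices in $\{1,\dots,K\}$. The index $U$ is uniform. The index $I$ equals $s_j$ with probability $1/2$, and each other value with probability $1/(2(K-1))$. The stage has three parts:

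1. $j$ bits that encode $U$.
2. $K$ words of $j$ bits each. Word number $U$ encodes $I$, and all other bits are fair.
3. $K$ bits. They are fair, except that bit number $I$ equals $1$ if $I\ne s_j$.

At any fixed time in stage $j$, the conditional law of the next bit is non-uniform with probability at most $1/K$. Its KL divergence from the uniform law is at most $\ln2$. The uniform predictor therefore has expected KL error at most $2^{-j}\ln2$.

Fix a regular prior. We choose $s_2,s_3,\dots$ recursively. Let $q(s)$ be the posterior probability, at the start of stage $j$, that the $j$-th coordinate of the parameter equals $s$. The distribution of $q$ under $P_\theta$ depends only on the coordinates already chosen. Since $\sum_sq(s)=1$, we can choose $s_j$ with $\mathbb E_\theta q(s_j)\le1/K$. By Markov's inequality and independence of the stages, the event
$$\{q(s_j)\le2/K,\ I=s_j\}$$
has probability at least $1/4$.

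On this event, consider the deterministic time just before bit $s_j$ of the third part. The likelihood of the stage so far depends on the parameter only through the probability of the observed $I$. Since $K\ge4$, the posterior odds that the $j$-th coordinate equals $s_j$ are
$$\frac{(K-1)\,q(s_j)}{1-q(s_j)}\le4.$$
Thus, with posterior probability at least $1/5$, the next bit is forced to be $1$. The Bayesian predictor assigns this bit probability at least $3/5$, whereas its true probability is $1/2$. The expected error is at least $1/40$ once in every stage. ∎

### C.5 Proof of Theorem 4(a)

Let $k=\lfloor\sqrt n\rfloor$, and apply the consistent estimator $T_k$ to $k$ disjoint groups of $k$ observations. Around each of the resulting estimates, take the smallest closed ball containing more than half of them. Let $T_n'$ be the first estimate whose ball has minimal radius.

If more than half of the estimates lie within $\varepsilon/3$ of $g(\theta)$, the selected ball has radius at most $2\varepsilon/3$ and contains one of those estimates. In that case $d(T_n',g(\theta))\le\varepsilon$. For large $n$, each estimate is farther than $\varepsilon/3$ from $g(\theta)$ with probability at most $1/4$. Hoeffding's inequality then gives
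$$P_\theta\big(d(T_n',g(\theta))>\varepsilon\big)\le r_n:=e^{-\lfloor\sqrt n\rfloor/8}.$$

Apply Theorem 1(b) with $Z_n(\theta)=d(T_n',g(\theta))$. Maximize Eq. (8) over $N_j\le n\le N_{j+1}$. The resulting right-hand sides have summable $P_\theta$-expectations, so they tend to zero almost surely. ∎

### C.6 Proof of Theorem 4(b)

**The model.** The alphabet is $\{0,1,\star,\dagger\}$. Partition $V=\{4,4^2,4^3,\dots\}$ into infinite sets $V_1,V_2,\dots$. A parameter is $\theta=(y,t)$, where $y\in\{0,1\}$ and $t=(t_1<t_2<\cdots)$ with $t_j\in V_j$. Set $t_0=1$ and $g(\theta)=y$.

Under the auxiliary law $Q_t$, the symbols $X_2,X_3,\dots$ are independent. If $n\in V_j\cap(t_{j-1},t_j]$ for some $j$, then $X_n=\star$ with probability $2^{-j}$, and $X_n$ is a fair bit otherwise. At all other times, $X_n$ is a fair bit.

To define $P_\theta$, draw a hidden index $J$ with $P(J=\infty)=1/2$ and $P(J=j)=2^{-j-1}$ for $j\ge1$.

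- If $J=\infty$, then $X_1=y$ and the remaining symbols follow $Q_t$.
- If $J=j$, then $X_1=1-y$ and the symbols follow $Q_t$ up to time $t_j$. They equal $0$ on $(t_j,2t_j]$ and $\dagger$ afterwards.

Estimate $y$ by $X_1$ until $\dagger$ appears, and by $1-X_1$ afterwards. This estimator is eventually correct almost surely.

Predict a fair bit until $\dagger$ appears, and $\dagger$ afterwards. On $\{X_1=y\}$, the true conditional law is $Q_t$, so the prediction error for symbols in $(t_{j-1},t_j]$ is at most $2^{-j}$. On $\{X_1\ne y\}$, the error is eventually zero. Hence this predictor is strongly consistent.

**Misleading times.** Fix a regular prior $\pi$. For $s\in\{0,1\}$, call a time $n$ *$s$-misleading* if, given the string $(s,X_2,\dots,X_n)$, the label $1-s$ has posterior probability at least $1/2$ and the symbol $0$ has predictive probability at least $3/4$.

Suppose $t_1,\dots,t_{j-1}$ have been chosen, and let $Q^*$ be the auxiliary law obtained by setting $t_j=\infty$. We claim that, $Q^*$-almost surely, some time $n>t_{j-1}$ is $s$-misleading for some $s$.

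Under $Q^*$, there is almost surely a first time $\sigma\in V_j\cap(t_{j-1},\infty)$ with $X_\sigma=\star$. Condition on $x=(X_2,\dots,X_\sigma)$. For $u\in V_j$ with $u>\sigma$ and $c\in\{0,1\}$, define
$$a_c(u)=\int\mathbf 1\{y'=c,\ t_j'=u\}\,Q_{t'}(x)\,\pi(dy',dt'),\qquad A(u)=\sum_{v\in V_j,\ v\ge u}\big(a_0(v)+a_1(v)\big).$$

Let $z$ be a value of $(X_{\sigma+1},\dots,X_u)$ that has positive $Q^*$-probability and ends in $\star$. If $(y',t',J)$ can produce $(s,x,z)$, the stars at times $\sigma$ and $u$ force
$$t'_{j-1}<\sigma<u\le t_j'\qquad\text{and}\qquad J\ge j.$$
Under each such triple, the segment $z$ has conditional probability $Q^*(z)$. Therefore
$$M_\pi(s,x,z)\le A(u)\,Q^*(z).\tag{9}$$
The string $(s,x,z)$ is possible under some parameter, so regularity gives $A(u)>0$.

Put $h_c(u)=a_c(u)/A(u)$. The ratio of successive values of $A$ is $1-h_0(u)-h_1(u)$. Since $A(u)>0$ and $A(u)\to0$, we have $\sum_u(h_0(u)+h_1(u))=\infty$. Choose $s$, depending on $x$, such that $h:=h_{1-s}$ has a divergent sum.

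Let $D_u=\{J=j,\ t_j'=u\}$. Its joint probability with $(s,x,z)$ is $2^{-j-1}a_{1-s}(u)Q^*(z)$. By Eq. (9), its posterior probability is at least $2^{-j-1}h(u)$.

On $D_u$, the next $u$ symbols are zeros. Off $D_u$, they are fair bits, because $V$ has no element in $(u,2u]$. After $k<u$ further zeros, the posterior odds of $D_u$ are therefore at least $2^{k-j-1}h(u)$.

When $h(u)>0$, let $k_u$ be the least integer with $2^{k_u-j-1}h(u)\ge1$. Then
$$2^{-k_u}>2^{-j-2}h(u).\tag{10}$$
Suppose $k_u<u$ and the event
$$E_u=\{X_u=\star,\ X_{u+1}=\dots=X_{u+k_u}=0\}$$
occurs. At time $u+k_u$, the event $D_u$ then has posterior probability at least $1/2$. On $D_u$, the label is $1-s$ and the next symbol is $0$. Off $D_u$, the next symbol is a fair bit. Hence time $u+k_u$ is $s$-misleading.

By Eq. (10), any $u$ with $k_u\ge u$ satisfies $h(u)<2^{j+2-u}$. Thus $\sum h(u)$ still diverges over the remaining $u$. Given $x$, the events $E_u$ for these $u$ involve disjoint coordinates, so they are independent under $Q^*$. Their probabilities satisfy
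$$2^{-j-k_u}>2^{-2j-2}h(u).$$
The second Borel–Cantelli lemma proves the claim.

**Choice of the true parameter.** By the claim, we can choose $s_j\in\{0,1\}$ and a sufficiently large $t_j\in V_j$ such that
$$Q^*\big(\text{some }n\in(t_{j-1},t_j]\text{ is }s_j\text{-misleading}\big)\ge1/3.$$
This defines $t$ recursively. The same inequality holds under $Q_t$, which agrees with $Q^*$ up to time $t_j$.

Let $y$ be a value taken by infinitely many $s_j$, and put $\theta=(y,t)$. By the reverse Fatou lemma, there are infinitely many $y$-misleading times with $Q_t$-probability at least $1/3$. Under $P_\theta$, the event $X_1=y$ has probability $1/2$, and conditionally on it the remaining symbols follow $Q_t$.

Thus, with $P_\theta$-probability at least $1/6$, we have $X_1=y$ and infinitely many $y$-misleading times. At each such time the wrong label has posterior probability at least $1/2$. The symbol $0$ has predictive probability at least $3/4$ and true conditional probability at most $1/2$, so $\ell_n(M_\pi,\theta)\ge1/4$. ∎
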